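# Minimal Banks of High-Gain Observers with Common Real Poles: Sharp Peaking Analysis of Combining and Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many high-gain observers (HGOs) a bank needs in order to suppress peaking. The plant has order $n$ and is in canonical form. The $N$ observers differ only in their initial conditions, and their poles are fixed negative real numbers divided by $\epsilon$. When the estimates are combined with weights that sum to one, the smallest worst-case peak caused by the unknown initial state is found, up to constant factors, for every $N\le n$. Its order runs through $\epsilon^{-(n-1)},\epsilon^{-(n-2)},\epsilon^{-(n-5)},\epsilon^{-(n-6)},\dots$ until it becomes bounded, so successive observers remove one and three powers of $1/\epsilon$ in alternation. The smallest peaking-free bank has $\lfloor n/2\rfloor+1$ observers, except that one more is needed when $n\equiv3\pmod4$. An explicit memoryless weighting attains these orders, whereas the recursive least-squares weighting of earlier work cannot be peaking-free with fewer than $n$ observers. A bank that switches between its members needs on the order of $\epsilon^{-\lfloor n^2/4\rfloor}$ of them to stay below a fixed, sufficiently large error level. Finally, for small $\epsilon$ and noise that is small relative to $\epsilon^{n-1}$, the minimal bank recovers the performance of a state feedback controller without any saturation.

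## I. Introduction

Output feedback control of an uncertain nonlinear system requires state estimates that become accurate before the plant leaves its region of attraction. High-gain observers (HGOs) provide such estimates, but their error can first grow to order $\epsilon^{-(n-1)}$, where $n$ is the system order and $1/\epsilon$ is the observer speed. This peaking may destabilize the closed loop [1], and the separation principle of [2] therefore uses a globally bounded controller. In [3], [4], it is shown that large transients are unavoidable under fast pole placement. In [5], peaking is prevented by a different observer structure that contains saturations.

Another approach is to run several observers at once. In [6], [7], a supervisor selects one member of the bank at each instant. In [8]–[11], in the spirit of the multiple-model adaptation of [12], the estimates of several HGOs are combined instead. In particular, Esfandiari and Shakarami [11] take $N\ge n+1$ identical HGOs whose initial conditions enclose the initial state, and adapt the weights by recursive least squares (RLS). They prove boundedness of the noisy closed loop for globally bounded controllers. In their simulations, three combined observers outperform 81 switched ones on second-order subsystems.

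The number $n+1$ is what is needed to represent an arbitrary initial state exactly. It does not tell us how many observers are needed to remove peaking. The bounds of [3], [4] do not answer this either, since they concern the largest singular value of the transition matrix, while a bank of size $N$ is limited by the $N$th. To the best of our knowledge, the question has not been considered. We answer it for banks with a common gain and real poles, as used in the examples of [11]. The contributions are as follows:

- The optimal order of the peak is found for every bank size $N\le n$. The lower bound covers all initial conditions and all weights that sum to one, even weights computed from the true state. About $n/2$ observers are necessary and sufficient for a bounded peak, and the exact number depends on $n$ modulo 4.
- A memoryless weighting is given that attains the optimal order. It needs no bound on the state and does not enlarge the noise response of a single HGO. The RLS weighting is shown to remove at most one power of $1/\epsilon$ per additional observer, however it is initialized.
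- For switching banks, the number of observers needed is found up to constant factors for every error level above a fixed threshold.
- Performance recovery under small measurement noise is proved for the minimal bank, without global boundedness of the controller.

Section II formulates the problem. Section III analyzes a single HGO and then treats combining and switching. Section IV deals with the closed loop, Section V works out two examples, and Section VI concludes.

## II. System Description and Problem Formulation

Let $n\ge2$, and let $v_1,\dots,v_n$ be the standard basis of $\mathbb R^n$. Consider the system
$$
\dot x=Ax+Bf(x,u),\qquad y=Cx+\nu(t),\qquad x(0)=x_0, \tag{1}
$$
where $A$ has ones on the superdiagonal and zeros elsewhere, $B=v_n$, and $C=v_1^T$. The unknown function $f$ is locally Lipschitz, and the noise is measurable with $|\nu(t)|\le\bar\nu$. The bank of [11] is
$$
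\dot{\hat x}_i=A\hat x_i+H(y-C\hat x_i),\qquad \hat x_i(0)=z_i,\qquad i=1,\dots,N, \tag{2}
$$
with $H=[\kappa_1/\epsilon\ \cdots\ \kappa_n/\epsilon^n]^T$ and $\epsilon\in(0,1]$. The polynomial $p(s)=s^n+\kappa_1s^{n-1}+\dots+\kappa_n$ is fixed and Hurwitz. The final estimate is $\hat x_o=\sum_i\beta_i(t)\hat x_i$, where $\sum_i\beta_i(t)=1$.

*Assumption 1:* The roots of $p$ are real. They may be repeated.

Vector and matrix norms are Euclidean and spectral. The letter $c$ denotes positive constants that depend only on $p$ and may change between occurrences. We write $a\asymp b$ if $a\le cb$ and $b\le ca$.

Define $D=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})$, $A_o=A-[\kappa_1\ \cdots\ \kappa_n]^TC$, and $M(\tau)=e^{A_o\tau}$. Then, for some $\lambda>0$ depending only on $p$,
$$
\Phi(t):=e^{(A-HC)t}=D^{-1}M(t/\epsilon)D,\qquad
\varphi(t):=\|\Phi(t)\|\le c\,\epsilon^{1-n}e^{-\lambda t/\epsilon}. \tag{3}
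$$
Subtracting (2) from (1) gives
$$
x-\hat x_i=\Phi(t)(x_0-z_i)+\delta(t),\qquad
\delta(t)=\int_0^t\Phi(t-s)\,(Bf-H\nu)(s)\,ds. \tag{4}
$$
Since $\|DB\|=\epsilon^{n-1}$ and $\|DH\|\le c/\epsilon$, a bound $|f|\le\bar f$ along the trajectory on $[0,t]$ implies
$$
\|\delta(t)\|\le c\,(\epsilon\bar f+\epsilon^{1-n}\bar\nu). \tag{5}
$$

Peaking comes from the first term in (4). We therefore measure it in the *nominal case* $f=0$, $\nu=0$, $\|x_0\|\le1$. The smallest peak available to a bank of size $N$ is
$$
\Pi_N(\epsilon)=\inf_{z_1,\dots,z_N}\ \sup_{\|x_0\|\le1,\ t\ge0}\ \min_{\sum_i\beta_i=1}\Big\|\Phi(t)\Big(x_0-\sum_i\beta_iz_i\Big)\Big\|. \tag{6}
$$
The initial conditions may depend on $\epsilon$, and the weights may depend on $\epsilon$, $t$ and $x_0$. Hence no adaptive law has a smaller worst-case peak. A bank size $N$ is called *peaking-free* if $\Pi_N$ is bounded on $(0,1]$.

For switching, let $N_s(\epsilon,\rho)$ be the smallest $N$ for which some $z_1,\dots,z_N$ satisfy
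$$
\min_i\|\Phi(t)(x_0-z_i)\|\le\rho\qquad\text{for all }\|x_0\|\le1,\ t\ge0. \tag{7}
$$
The problem is to find the orders of $\Pi_N$ and $N_s$, and to attain them by rules that use only the observer states. Banks with unequal gains or resets, and estimates outside the affine hull of the bank, are not covered by these definitions.

## III. Observation Structure

This section first studies the minors of the transition matrix of one HGO. The results are then applied to combining and to switching.

### A. High-Gain Observer

Let $\mathcal E$ be the space of real solutions of $p(d/d\tau)\psi=0$. For $0\le k\le n-1$, put
$$
[\psi]_k(\tau)=\max_{k\le l\le n-1}|\psi^{(l)}(\tau)|,\qquad
\|\psi\|=[\psi]_0(0),\qquad
\mathcal E_k=\{\psi\in\mathcal E:[\psi]_k(0)=0\}.
$$
Thus $\dim\mathcal E_k=k$. Since $A_o^kB=v_{n-k}$ for $0\le k<n$, every $\psi\in\mathcal E$ has the form $a^TM(\tau)B$ for a unique $a\in\mathbb R^n$, and
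$$
\psi^{(k)}(\tau)=\big(M(\tau)^Ta\big)_{n-k},\qquad 0\le k<n. \tag{8}
$$

*Fact 1:* Because $\kappa_n\ne0$, differentiation is invertible on $\mathcal E$. Hence any $n$ consecutive derivatives at the origin define a norm equivalent to $\|\psi\|$. Each derivative of fixed order is bounded by $c\|\psi\|e^{-\lambda\tau}$ for $\tau\ge0$.

*Fact 2:* Under Assumption 1, a nonzero element of $\mathcal E$ has at most $n-1$ real zeros, counted with multiplicity. This is the classical consequence of Rolle's theorem for exponential polynomials with real exponents [13, Part V].

**Lemma 1.** *Let Assumption 1 hold, and let $m\ge1$ and $\mu\ge0$ be integers with $r=n-m-\mu\ge0$. For every nonzero $\psi\in\mathcal E_\mu$, the function $h=\psi^{(n-m)}$ has a zero of order at least $m$ at the origin and at least $r$ sign changes in $(0,\infty)$. If moreover $\mu\le2\lfloor m/2\rfloor$, then $[\psi]_{n-m}(\tau)>0$ for all $\tau>0$.*

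*Proof:* By Fact 1, $h\not\equiv0$. Its zero at the origin follows from $n-m\ge\mu$. For $0\le j<r$, integration by parts gives
$$
\int_0^\infty s^jh(s)\,ds=(-1)^{j+1}j!\,\psi^{(n-m-j-1)}(0)=0.
$$
Suppose that $h$ changes sign at fewer than $r$ points $s_i>0$. Then $h(s)\prod_i(s-s_i)$ has constant sign and zero integral, which is impossible.

Now suppose that $h$ has a zero of order $q\ge m$ at some $\tau>0$. This zero is a sign change only if $q$ is odd. The number of zeros of $h$ is therefore at least
$$
m+r+2\lfloor q/2\rfloor\ \ge\ n-\mu+2\lfloor m/2\rfloor .
$$
If $\mu\le2\lfloor m/2\rfloor$, this contradicts Fact 2. ∎

Lemma 1 gives no uniform bound as $\tau\to0$. The next lemma covers that range and does not need Assumption 1.

**Lemma 2.** *There is $\tau_0\in(0,1]$, depending only on $p$, with the following property. Let $1\le m<n$, $0\le\mu\le\min\{m,n-m\}$, $\psi\in\mathcal E$, and $0<\tau\le\tau_0$. With $\omega=[\psi]_\mu(0)+[\psi]_{n-m}(\tau)$,*
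$$
\|\psi\|\le c\,\tau^{1-m-\mu}\omega,\qquad \max_{[0,\tau]}|\psi^{(n-m)}|\le c\,\omega. \tag{9}
$$

*Proof:* Put $h=\psi^{(n-m)}$ and $k=m+\mu$, and let $\tau\le1$. Let $q$ be the polynomial of degree less than $k$ that matches $h^{(j)}(0)$ for $j<m$ and $h^{(j)}(\tau)$ for $j<\mu$. All these data are bounded by $\omega$. Rescaling to $[0,1]$ shows that $|q^{(j)}|\le c\tau^{-j}\omega$ on $[0,\tau]$.

The difference $h-q$ has $k$ zeros in $[0,\tau]$, so each of its derivatives of order less than $k$ vanishes somewhere in that interval. Its $k$th derivative is $h^{(k)}$. Repeated integration gives
$$
\max_{[0,\tau]}|h^{(j)}|\le c\tau^{-j}\omega+c\tau^{k-j}\|\psi\|,\qquad 0\le j<k. \tag{10}
$$
Consider $\psi^{(\mu)}(0),\dots,\psi^{(\mu+n-1)}(0)$. Those of order less than $n$ are bounded by $\omega$, and the others are $h^{(j)}(0)$ with $m\le j<k$. By Fact 1 and (10),
$$
\|\psi\|\le c\tau^{1-k}\omega+c\tau\|\psi\|.
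$$
For small $\tau_0$ this yields the first inequality in (9). The second follows from (10) with $j=0$. There are finitely many pairs $(m,\mu)$, so one $\tau_0$ serves all of them. ∎

Let $\Delta_k(\tau)$ be the determinant of the lower-left $k\times k$ block of $M(\tau)$, with $\Delta_0=1$. By (8), for $1\le k<n$,
$$
\Delta_k(\tau)=0\iff[\psi]_{n-k}(\tau)=0\ \text{ for some nonzero }\psi\in\mathcal E_k. \tag{11}
$$
The zeros of these minors depend on the parity of $k$. A similar parity effect was found by Karlin and Szegő for Wronskians of consecutive orthogonal polynomials [14].

**Lemma 3.** *(i) For every Hurwitz $p$, one has $\Delta_k(\tau_0)\ne0$ for all $0\le k\le n/2$.*

*(ii) Under Assumption 1, if $m$ is odd and $2m<n$, there is $\tau^*>0$ such that $\Delta_m(\tau^*)=0$ and $\Delta_{m+1}(\tau^*)\ne0$.*

*Proof:* Part (i) follows from (11) and Lemma 2 with $m=\mu=k$.

For part (ii), we first show that $\Delta_{m+1}$ has no positive zero. If $2(m+1)\le n$, this follows from Lemma 1 with both of its integers equal to the even number $m+1$. Otherwise $n=2m+1$. Suppose that a nonzero $\psi\in\mathcal E_{m+1}$ satisfies $[\psi]_m(\tau)=0$ at some $\tau>0$. Then $\psi^{(m+1)}$ has zeros of order at least $m$ at $0$ and at $\tau$. Its integral over $(\tau,\infty)$ is $-\psi^{(m)}(\tau)=0$, so it has a further zero there. This gives $n$ zeros, contradicting Fact 2.

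It remains to find a positive zero of $\Delta_m$. Suppose that there is none. Put $r=n-2m\ge1$ and
$$
\mathcal H=\{\psi^{(n-m)}:\psi\in\mathcal E_m\}.
$$
By (11), for each $\tau>0$ there is a unique $h_\tau\in\mathcal H$ with
$$
h_\tau^{(j)}(\tau)=0\quad(j<m-1),\qquad h_\tau^{(m-1)}(\tau)=1,
$$
and it depends continuously on $\tau$. Since $m-1$ is even, $h_\tau$ is positive immediately to the left and right of $\tau$.

The $m$ zeros at the origin, the $m-1$ zeros at $\tau$, and the $r$ sign changes supplied by Lemma 1 add up to $n-1$. Hence $h_\tau$ has exactly $r$ zeros in $(0,\infty)\setminus\{\tau\}$, and they are simple. Let $\mathcal I_1$ be the set of $\tau$ for which all of them exceed $\tau$, and let $\mathcal I_2$ be its complement in $(0,\infty)$. Simple zeros persist under small perturbations, so both sets are open. One of them must therefore equal $(0,\infty)$.

If $\mathcal I_1=(0,\infty)$, then $h_\tau\ge0$ on $[0,\tau]$ for every $\tau$. A limit point of $h_\tau/\|h_\tau\|$ as $\tau\to\infty$ is a nonzero element of $\mathcal H$ with no sign change in $(0,\infty)$. This contradicts Lemma 1.

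If $\mathcal I_2=(0,\infty)$, then $h_\tau$ has at least $2m$ zeros in $[0,\tau]$ for every $\tau$. By Rolle's theorem, a limit point of $h_\tau/\|h_\tau\|$ as $\tau\to0$ has a zero of order at least $2m$ at the origin. By Lemma 1 it also has $r$ positive zeros. Since $2m+r=n$, this contradicts Fact 2. ∎

The minors control the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $\Phi(\epsilon\tau)$. Indeed, $\sigma_1\cdots\sigma_k$ is the norm of the matrix of all $k\times k$ minors of $\Phi$, and $\Phi_{ij}=\epsilon^{j-i}M_{ij}$. The lower-left minor equals $\epsilon^{-k(n-k)}\Delta_k(\tau)$, and every other minor carries at least one more power of $\epsilon$. Since $M$ is bounded on $[0,\infty)$,
$$
\epsilon^{-k(n-k)}|\Delta_k(\tau)|\ \le\ \sigma_1\cdots\sigma_k\ \le\ c\,\epsilon^{-k(n-k)}\big(|\Delta_k(\tau)|+\epsilon\big). \tag{12}
$$

### B. Multiple High-Gain Observers

The exponent that governs a bank of size $N$ is
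$$
d(N)=\begin{cases}\max\{0,\ n+1-2N\},&N\text{ odd},\\[2pt] \max\{0,\ n+2-2N\},&N\text{ even}.\end{cases} \tag{13}
$$
The following lemma shows that $N-1$ fixed directions account for the transient at all times, up to a remainder of order $\epsilon^{-d(N)}$.

**Lemma 4.** *Let Assumption 1 hold, and let $1\le N\le n$, $m=N-1$ and $J=[v_1\ \cdots\ v_m]$. For all $t\ge0$ and $\epsilon\in(0,1]$, there are matrices $K_1,K_2$ such that*
$$
\Phi(t)=\Phi(t)JK_1+\epsilon^{-d(N)}K_2,\qquad \|K_1\|,\ \|K_2\|\le c. \tag{14}
$$

*Proof:* For $N=1$ this is (3). Let $m\ge1$ and $\mu=\min\{2\lfloor m/2\rfloor,\,n-m\}$, so that $d:=d(N)=\max\{0,\,n-m-1-\mu\}$. The main step is to prove that
$$
|\psi^{(k)}(\tau)|\le c\,[\psi]_{\min\{k,\mu\}}(0)+c\,[\psi]_{n-m}(\tau) \tag{15}
$$
for all $\psi\in\mathcal E$, $\tau\ge0$ and $0\le k<n-m$. For $\tau=0$ this is trivial. For $0<\tau\le\tau_0$, expand $\psi^{(k)}$ about the origin with a Taylor remainder involving $\psi^{(n-m)}$, and apply the second inequality in (9).

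For the remaining times, we claim that
$$
[\psi]_0(\tau)\le c\,[\psi]_{n-m}(\tau)\qquad\text{for }\psi\in\mathcal E_\mu,\ \tau\ge\tau_0. \tag{16}
$$
Assume $\mu\ge1$, since otherwise there is nothing to prove. Let $\mathcal T_\tau$ be the shift $\psi\mapsto\psi(\cdot+\tau)$ on $\mathcal E$. If (16) fails, there are $\tau_i\ge\tau_0$ and $\phi_i\in\mathcal T_{\tau_i}\mathcal E_\mu$ converging to some $\phi$ with
$$
\|\phi\|=1,\qquad [\phi]_{n-m}(0)=0.
$$
A finite limit point of $(\tau_i)$ would contradict Lemma 1, so $\tau_i\to\infty$.

The exterior product of the shifts of a basis of $\mathcal E_\mu$ is a finite sum of constant vectors multiplied by functions $\tau^je^{\alpha\tau}$ with real $\alpha$. One of these terms dominates as $\tau\to\infty$. Hence $\mathcal T_\tau\mathcal E_\mu$ converges to a subspace $\mathcal L$ of dimension $\mu$, which contains $\phi$. Being the limit of an orbit, $\mathcal L$ is invariant under shifts, and therefore under differentiation. By the Cayley–Hamilton theorem, its elements solve a monic linear differential equation of order $\mu$. The element $\phi^{(n-m)}$ has a zero of order at least $m\ge\mu$ at the origin, so it vanishes identically. Fact 1 then gives $\phi=0$, a contradiction. This proves (16).

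Any $\psi\in\mathcal E$ can be written as $\psi_1+\psi_2$ with $\psi_1\in\mathcal E_\mu$ and $\|\psi_2\|=[\psi]_\mu(0)$. Applying (16) to $\psi_1$ and Fact 1 to $\psi_2$ gives (15) for $\tau\ge\tau_0$.

Now let $w\in\mathbb R^n$, $\tilde w=\Phi(t)^Tw$ and $\tau=t/\epsilon$. Taking $a=\epsilon^{n-1}D^{-1}w$ in (8) gives
$$
\psi^{(k)}(0)=\epsilon^kw_{n-k},\qquad \psi^{(k)}(\tau)=\epsilon^k\tilde w_{n-k}.
$$
Thus $[\psi]_j(0)\le\epsilon^j\|w\|$ and $[\psi]_{n-m}(\tau)\le\epsilon^{n-m}\|J^T\tilde w\|$. Dividing (15) by $\epsilon^k$ bounds the last $n-m$ entries of $\tilde w$, while the first $m$ entries form $J^T\tilde w$. Consequently,
$$
\|\Phi^Tw\|\le c\|J^T\Phi^Tw\|+c\,\epsilon^{-d}\|w\|\le c\|\Gamma^Tw\|,\qquad \Gamma=[\,\Phi J\quad \epsilon^{-d}I\,].
$$
As in Douglas's factorization lemma [15], put $K=\Gamma^T(\Gamma\Gamma^T)^{-1}\Phi$. Then $\Gamma K=\Phi$ and $\|K\|=\|(\Gamma\Gamma^T)^{-1/2}\Phi\|\le c$. Its two blocks are $K_1$ and $K_2$. ∎

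To use this lemma without knowing $x_0$, let $E=[\hat x_1-\hat x_N\ \cdots\ \hat x_{N-1}-\hat x_N]$ and $\beta=[\beta_1\ \cdots\ \beta_{N-1}]^T$. Then $\hat x_o=\hat x_N+E\beta$. We propose the design
$$
z_i=v_i\ \ (i<N),\qquad z_N=0,\qquad \beta=-(I+E^TE)^{-1}E^T\hat x_N. \tag{17}
$$
These weights minimize $\|\hat x_o\|^2+\|\beta\|^2$ at each instant. For $N=1$, the design means $\hat x_o=\hat x_1$.

**Theorem 1.** *Let Assumption 1 hold and let $1\le N\le n$. Then*
$$
\Pi_N(\epsilon)\asymp\epsilon^{-d(N)},\qquad 0<\epsilon\le1. \tag{18}
$$
*In particular, the smallest peaking-free bank size is*
$$
N^*=\begin{cases}\lfloor n/2\rfloor+2,&n\equiv3\pmod4,\\ \lfloor n/2\rfloor+1,&\text{otherwise}.\end{cases}
$$
*The design (17) attains the order (18). Along every solution of (1), with arbitrary $x_0$, it satisfies*
$$
\|x(t)-\hat x_o(t)\|\le\min\{1,\varphi(t)\}\|x(t)\|+\min\{c\,\epsilon^{-d(N)},\varphi(t)\}\|x_0\|+\|\delta(t)\|. \tag{19}
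$$

*Proof:* Put $m=N-1$. We begin with the upper bound. Under (17), $E=\Phi J$ and $\hat x_o=G\hat x_N$, where $G=(I+EE^T)^{-1}$. By (4),
$$
x-\hat x_o=(I-G)x+G\Phi x_0+G\delta. \tag{20}
$$
The singular value decomposition of $E$ gives
$$
\|G\|\le1,\qquad \|GE\|\le\tfrac12,\qquad \|I-G\|\le\min\{1,\|E\|\}\le\min\{1,\varphi\}.
$$
By Lemma 4, $G\Phi=GEK_1+\epsilon^{-d(N)}GK_2$ has norm at most $c\,\epsilon^{-d(N)}$. Its norm is also at most $\varphi$. This proves (19).

In the nominal case, $\delta=0$ and $\|x(t)\|\le c\max\{1,t\}^{n-1}$. Since $t^{n-1}\varphi(t)\le c$ by (3), the first term of (19) is bounded by $c$. The peak of the design (17), and hence $\Pi_N$, is therefore at most $c\,\epsilon^{-d(N)}$.

For the lower bound, take any $z_1,\dots,z_N$ and any $t\ge0$. Let $Q$ be the orthogonal projector whose kernel is spanned by the vectors $\Phi(t)(z_i-z_N)$. The minimum in (6) equals $\|Q\Phi(t)(x_0-z_N)\|$. Comparing $x_0$ with $-x_0$ shows that its supremum over $x_0$ is at least $\|Q\Phi(t)\|$. Since $\Phi-Q\Phi$ has rank at most $m$,
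$$
\Pi_N(\epsilon)\ge\sup_{t\ge0}\sigma_{m+1}(\Phi(t)). \tag{21}
$$
At $t=0$ this gives $\Pi_N\ge1$, which settles the case $d(N)=0$. In general, (12) with $k=m$ and $k=m+1$ yields
$$
\sigma_{m+1}(\Phi(\epsilon\tau))\ge c\,\epsilon^{-(n-1-2m)}\,\frac{|\Delta_{m+1}(\tau)|}{|\Delta_m(\tau)|+\epsilon}. \tag{22}
$$
Suppose that $d(N)>0$. If $m$ is even, then $m+1\le n/2$, and Lemma 3(i) gives the exponent $n-1-2m=d(N)$ at $\tau=\tau_0$. If $m$ is odd, then $2m<n$, and Lemma 3(ii) gives the exponent $n-2m=d(N)$ at $\tau=\tau^*$. This proves (18).

Finally, $d(N)=0$ exactly when $n\le2N-1$ for odd $N$, or $n\le2N$ for even $N$. The smallest such $N$ is $N^*$, and $N^*\le n$. ∎

*Remark 1:* The matrix $G(t)$ does not depend on the measurements, so the estimator is linear. By (20), its response to noise is at no time larger in norm than that of one HGO with the same gain. Also, the order (18) is unchanged if the weights in (6) are required to be nonnegative. By (14), it suffices to take the $z_i$ as vertices of a fixed simplex containing a sufficiently large ball of $\operatorname{span}\{v_1,\dots,v_{N-1}\}$ about the origin.

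*Remark 2:* Inequalities (21) and (22) and Lemma 3(i) do not use Assumption 1. Hence, for every Hurwitz $p$ and $N\le n/2$, one has $\Pi_N\ge c\,\epsilon^{-(n+1-2N)}$. Complex poles therefore cannot reduce the minimal bank size when $n\not\equiv3\pmod4$, and can reduce it by at most one otherwise.

In the present notation, the RLS law of [11] is
$$
\dot\beta=PE^TC^T(y-C\hat x_o),\qquad \dot P=-PE^TC^TCEP. \tag{23}
$$
The next result shows that no initialization of this law reproduces Theorem 1 when $n\ge4$.

**Proposition 1.** *Let $p$ be Hurwitz and $2\le N\le n$. Let the $z_i$, $\beta(0)$ and $P(0)=P(0)^T>0$ be arbitrary, possibly depending on $\epsilon$ but not on $x_0$. Then the worst-case nominal peak under (23) is at least $c\,\epsilon^{-(n-N)}$.*

*Proof:* The matrices $E(t)=\Phi(t)E(0)$ and $P(t)$ do not depend on $x_0$. Let $\tilde e$ and $b$ be half the differences of the errors $x-\hat x_o$ and of the weights for the initial states $x_0$ and $-x_0$. Then
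$$
\tilde e=\Phi x_0-Eb,\qquad \dot b=PE^TC^TC\tilde e,\qquad b(0)=0.
$$
Both are linear in $x_0$, and the worst-case peak is at least $\sup_t\|\tilde e(t)\|$ for every unit vector $x_0$.

Put $\eta(\tau)=D\tilde e(\epsilon\tau)$, $Y=\sqrt\epsilon\,DE(0)$ and $W(\tau)=\int_0^\tau M^TC^TCM\,ds$. Direct calculation gives
$$
\eta'=(A_o-LC)\eta,\qquad L=MYPY^TM^TC^T,\qquad P(\epsilon\tau)^{-1}=P(0)^{-1}+Y^TW(\tau)Y.
$$
The pair $(C,A_o)$ is observable, so $W(1)>0$. The last identity implies $YPY^T\le W(\tau)^{-1}\le W(1)^{-1}$ for $\tau\ge1$. Hence $\|L(\tau)\|\le ce^{-2\lambda\tau}$ for $\tau\ge1$, uniformly over all initializations.

The pair $(B^T,A_o)$ is observable as well. Indeed, if $\xi'=A_o\xi$ and $\xi_n\equiv0$, then $\xi_n'=-\kappa_n\xi_1$ forces $\xi_1\equiv0$, and so $\xi\equiv0$. Thus $\max_{0\le s\le1}|B^TM(s)\xi_0|\ge c\|\xi_0\|$ for all $\xi_0$. By Gronwall's inequality and the decay of $L$, there is $\tau_1\ge1$, depending only on $p$, such that
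$$
\max_{\tau_1\le\tau\le\tau_1+1}|\eta_n(\tau)|\ge c\|\eta(\tau_1)\|.
$$
The linear map $x_0\mapsto b(\epsilon\tau_1)\in\mathbb R^{N-1}$ vanishes at some unit vector in $\operatorname{span}\{v_1,\dots,v_N\}$. For that vector,
$$
\|\eta(\tau_1)\|=\|M(\tau_1)Dx_0\|\ge c\,\epsilon^{N-1}.
$$
The claim follows from $\tilde e_n=\epsilon^{1-n}\eta_n$. ∎

### C. Switching Between High-Gain Observers

In a switching bank, one set of initial conditions must satisfy (7) at all times, although the sensitive directions of $\Phi(t)$ keep turning. The next lemma shows that finitely many rectangular lattices handle all orientations. Its proof combines pivoting with successive rounding of the kind used in [16].

**Lemma 5.** *Let $1\le m\le n$ and $0<\ell_1\le\dots\le\ell_m$. For a permutation $\pi$ of $\{1,\dots,m\}$, put*
$$
\Lambda_\pi=\{\zeta\in\mathbb R^m:\zeta_{\pi(j)}\in\ell_j\mathbb Z\ \text{ for all }j\}.
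$$
*For any rows $r_1,\dots,r_m\in\mathbb R^{1\times m}$ and any $\xi\in\mathbb R^m$, there is $\zeta\in\bigcup_\pi\Lambda_\pi$ such that*
$$
\|\xi-\zeta\|\le c\,\ell_m,\qquad |r_j(\xi-\zeta)|\le c\|r_j\|\ell_j\quad(1\le j\le m).
$$

*Proof:* We construct rows $w_j$ and indices $\pi(j)$ in turn. Subtract multiples of $w_1,\dots,w_{j-1}$ from $r_j$ so that the entries $\pi(1),\dots,\pi(j-1)$ vanish. If the remainder is nonzero, divide it by an entry of largest modulus to obtain $w_j$, and let $\pi(j)$ be the position of that entry. Otherwise, let $\pi(j)$ be any unused position and $w_j$ the corresponding unit row.

The matrix $U$ with rows $w_j$ has entries of modulus at most one and is unit triangular after a permutation of columns. Hence $\|U^{-1}\|\le c$. By construction, $r_j$ is a combination of $w_1,\dots,w_j$. Its coefficients are the entries of $r_jU^{-1}$ and so are bounded by $c\|r_j\|$.

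Choose $\zeta_{\pi(j)}\in\ell_j\mathbb Z$ for $j=m,m-1,\dots,1$ so that $|w_j(\xi-\zeta)|\le\ell_j$. This is possible by triangularity. Both inequalities follow because the $\ell_j$ are nondecreasing. ∎

**Theorem 2.** *Under Assumption 1, there is $\rho_0\ge1$, depending only on $p$, such that for all $\rho\ge\rho_0$ and $\epsilon\in(0,1]$,*
$$
N_s(\epsilon,\rho)\asymp\mathcal N(\epsilon,\rho):=\max_{k=0,\dots,\lfloor n/2\rfloor}\epsilon^{-k(n-k)}\rho^{-k}. \tag{24}
$$
*For fixed $\rho\ge\rho_0$, this number has order $\epsilon^{-\lfloor n^2/4\rfloor}$ as $\epsilon\to0$. Moreover, there is a bank of at most $c\,\mathcal N(\epsilon,\rho)$ observers for which selecting an estimate of smallest norm gives a nominal peak of at most $c\rho$.*

*Proof:* For the lower bound, let $1\le k\le n/2$. Project (7) at $t=\epsilon\tau_0$ onto the first $k$ left singular directions of $\Phi$. An ellipsoid with semi-axes $\sigma_1,\dots,\sigma_k$ is then covered by $N$ balls of radius $\rho$. Comparing volumes, and using (12) and Lemma 3(i), gives $N\rho^k\ge c\,\epsilon^{-k(n-k)}$. The case $k=0$ is trivial.

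For the upper bound, we show that for every $\rho\ge1$ the level $c\rho$ is achieved in (7) by at most $c\,\mathcal N(\epsilon,\rho)$ points of norm at most $c$. This suffices, because dividing $\rho$ by a constant changes $\mathcal N$ by a bounded factor.

Let $m\ge0$ be the smallest integer with $\epsilon^{-d(m+1)}\le\rho$. Since $d(n)=0$, we have $m<n$. If $m=0$, the single point $z_1=0$ is enough. Otherwise $1\le\rho<\epsilon^{-d(m)}$, so $0<d(m)\le n+2-2m$. It follows that $\rho\,\epsilon^{n-m+1}\le\epsilon^{m-1}$. Put
$$
\ell_j=\min\{\rho\,\epsilon^{n-j},\ \epsilon^{m-1}\},\qquad j=1,\dots,m.
$$
These numbers are nondecreasing, and $\ell_j=\rho\,\epsilon^{n-j}$ for $j<m$.

Fix $t\ge0$ and $\|x_0\|\le1$, and apply Lemma 4 with $N=m+1$. Define $\xi\in\mathbb R^m$ by $J\xi=DJK_1x_0$, so that $|\xi_i|\le c\,\epsilon^{i-1}$. For $j=1,\dots,n$, let $r_j$ be row $n+1-j$ of $M(t/\epsilon)J$, so that $\|r_j\|\le c$. Take $\zeta$ from Lemma 5, applied to $r_1,\dots,r_m$, and set $z=D^{-1}J\zeta$. Then
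$$
\Phi(t)(x_0-z)=\epsilon^{-d(m+1)}K_2x_0+D^{-1}M(t/\epsilon)J(\xi-\zeta).
$$
The first term has norm at most $c\rho$. Entry $n+1-j$ of the second term has modulus
$$
\epsilon^{j-n}|r_j(\xi-\zeta)|\le c\,\epsilon^{j-n}\ell_{\min\{j,m\}}\le c\rho .
$$
Furthermore, $|\zeta_i|\le|\xi_i|+c\,\ell_m\le c_1\epsilon^{i-1}$, where $c_1$ depends only on $p$.

We may therefore take as initial conditions all points $D^{-1}J\zeta$ with $\zeta\in\bigcup_\pi\Lambda_\pi$ and $|\zeta_i|\le c_1\epsilon^{i-1}$ for every $i$. This set does not depend on $t$ or $x_0$, and its points have norm at most $c$. Since every $\ell_j\le\epsilon^{m-1}$, its size is at most
$$
\sum_\pi\prod_{j=1}^m\Big(1+\frac{2c_1\epsilon^{\pi(j)-1}}{\ell_j}\Big)\le c\prod_{j=1}^m\frac{\epsilon^{j-1}}{\ell_j}.
$$
The $j$th factor on the right equals $\epsilon^{-(n+1-2j)}/\rho$, except that the last may equal one. The product is thus $\epsilon^{-k(n-k)}\rho^{-k}$ with $k=m$ or $k=m-1$. If $k>n/2$, replacing $k$ by $n-k$ does not decrease this value. Hence it is at most $\mathcal N(\epsilon,\rho)$, which proves (24).

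Finally, an estimate of smallest norm in this bank has norm at most $\|x(t)\|+c\rho$. For $t\le1$, its error is therefore at most $2\|x(t)\|+c\rho\le c\rho$. For $t\ge1$, every member has error at most $c\varphi(t)\le c$. ∎

## IV. Robustness Analysis of the Minimal Bank in Feedback Control

We now feed the estimate (17) into the controller
$$
u=g_1(\hat x_o,\theta),\qquad \dot\theta=g_2(\hat x_o,\theta), \tag{25}
$$
where $g_1$ and $g_2$ are locally Lipschitz and need not be bounded. With $\chi=(x,\theta)$ and $e_o=x-\hat x_o$, the plant and controller take the form $\dot\chi=F(\chi,e_o)$, where $F$ is locally Lipschitz.

*Assumption 2:* The state feedback system $\dot\chi=F(\chi,0)$ has a compact asymptotically stable set $\Sigma$, with region of attraction $\mathcal S$.

*Fact 3* [17]: Under Assumption 2, there is a smooth $V:\mathcal S\to[0,\infty)$ that vanishes exactly on $\Sigma$, has compact sublevel sets, and satisfies $\nabla V(\chi)\cdot F(\chi,0)\le-V(\chi)$.

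The proof below follows the scheme of [2], with (19) taking the place of saturation.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Consider (1), (2), (17) and (25) with $N=N^*$, and put*
$$
\vartheta=\epsilon\big(1+\ln(1/\epsilon)\big)+\epsilon^{1-n}\bar\nu .
$$
*For every compact $\mathcal S_1\subset\mathcal S$, there is $\vartheta^*>0$ such that the following hold whenever $\vartheta\le\vartheta^*$ and $\chi(0)\in\mathcal S_1$.*

1. *All closed-loop signals are bounded on $[0,\infty)$. The bounds on $\chi$, $\hat x_o$ and $u$ are independent of $\epsilon$ and $\nu$.*
2. *The quantity $\limsup_{t\to\infty}\operatorname{dist}(\chi(t),\Sigma)$ tends to zero as $\vartheta\to0$, uniformly in $\chi(0)$ and $\nu$.*
3. *Let $\chi_s$ be the state feedback solution with the same initial state. For each $T>0$, one has $\|\chi(t)-\chi_s(t)\|\le a_T\vartheta$ on $[0,T]$, with $a_T$ independent of $\epsilon$, $\nu$ and $\chi(0)$.*

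*Proof:* Put $a_0=\max_{\mathcal S_1}V$, $\Omega=\{V\le a_0+1\}$ and $R=\max_\Omega\|\chi\|$. Since $d(N^*)=0$, inequality (19) gives
$$
\|e_o(t)\|\le c_2R\min\{1,\varphi(t)\}+\|\delta(t)\| \tag{26}
$$
while $\chi$ remains in $\Omega$, where $c_2$ depends only on $p$. Consider the compact set
$$
\mathcal K=\Omega\times\{\|e_o\|\le c_2R+2\}.
$$
On this set, $F$ is Lipschitz, and $\nabla V$ and $f(x,g_1(x-e_o,\theta))$ are bounded. None of these bounds depends on $\epsilon$ or $\nu$, and the same is true of the constants $a_1,a_2,a_3$ below.

Since $\delta(0)=0$, the pair $(\chi,e_o)$ starts in the interior of $\mathcal K$. As long as it stays in $\mathcal K$, (5) and Fact 3 give
$$
\|\delta\|\le a_1\vartheta,\qquad \dot V\le-V+a_2\|e_o\|.
$$
By (3),
$$
\int_0^\infty\min\{1,\varphi(t)\}\,dt\le c\,\epsilon\big(1+\ln(1/\epsilon)\big).
$$
Together with (26), these estimates yield
$$
V(\chi(t))\le a_0e^{-t}+a_3\vartheta,\qquad \int_0^t\|e_o\|\,ds\le a_3(1+t)\vartheta. \tag{27}
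$$
Choose $\vartheta^*$ so that $a_1\vartheta^*\le1$ and $a_3\vartheta^*\le1/2$. Then $\|e_o\|\le c_2R+1$ and $V\le a_0+1/2$, so the boundary of $\mathcal K$ is never reached. The observer states are bounded by (4), and $\|\beta\|\le\|\hat x_N\|/2$ by (17). Hence the solution exists for all time, and statement 1 holds.

Statement 2 follows from the first inequality in (27). For statement 3, note that $\chi_s$ also stays in $\Omega$. The Lipschitz property of $F$, the second inequality in (27), and Gronwall's inequality give the claim. ∎

## V. Illustrative Examples

The table lists the bank sizes for low orders under Assumption 1. The last row refers to a fixed level $\rho\ge\rho_0$. The two examples that follow are exact calculations which show the parity effect.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Smallest size allowed in [11] | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
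| Minimal size $N^*$ | 2 | 3 | 3 | 3 | 4 | 5 | 5 | 5 |
| Power of $1/\epsilon$ in $N_s$ | 1 | 2 | 4 | 6 | 9 | 12 | 16 | 20 |

### A. Example 1: A Third-Order System

For $p(s)=(s+1)^3$, one finds $\Delta_1(\tau)=\tfrac12\tau(\tau-2)e^{-\tau}$. At every fixed $\tau>0$ other than $2$, (12) shows that only one singular value of $\Phi(\epsilon\tau)$ is unbounded as $\epsilon\to0$. This might suggest that two observers suffice. However,
$$
\Phi(2\epsilon)=e^{-2}\begin{bmatrix}-1&0&2\epsilon^2\\-2/\epsilon&-1&6\epsilon\\0&-2/\epsilon&5\end{bmatrix}
$$
has two singular values asymptotic to $2e^{-2}/\epsilon$. By (21), $\liminf_{\epsilon\to0}\epsilon\,\Pi_2(\epsilon)\ge2e^{-2}$. Thus a third observer is needed when the dominant entry of $\Phi$ passes through zero.

### B. Example 2: A Fifth-Order System

For $p(s)=(s+1)^5$, one finds
$$
\Delta_2(\tau)=\tfrac1{144}\,\tau^4(\tau^2-6\tau+12)\,e^{-2\tau}.
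$$
This is positive for all $\tau>0$, so a bank of three observers meets no such exceptional time. The optimal peaks for one, two and three observers have orders $\epsilon^{-4}$, $\epsilon^{-3}$ and $1$. With three observers, the RLS law has a peak of order at least $\epsilon^{-2}$.

The design (17) uses 15 integrators. Six observers with the law (23) use 50, counting the weights and the independent entries of $P$. A switching bank needs on the order of $\epsilon^{-6}$ observers to stay below a fixed level.

## VI. Conclusions

For banks of HGOs with a common gain and real poles, this paper has determined how peaking depends on the number of observers. Combining requires $\lfloor n/2\rfloor+1$ observers, or one more when $n\equiv3\pmod4$, while switching requires a number that grows like $\epsilon^{-\lfloor n^2/4\rfloor}$. The minimal bank is realized by memoryless weights. For small $\epsilon$ and sufficiently small noise, it recovers state feedback performance without saturation.

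For complex poles, only lower bounds were proved. Whether they can save the extra observer when $n\equiv3\pmod4$ is not settled here.
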